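# Error Bounds for Robust Low-Rank Learning via Greedy Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Liu, Wei, Mei and Sun bound the prediction error of every fixed point of their robust low-rank learning (RoLL) algorithm under sub-Gaussian noise. Their argument reduces a penalized supremum to matrices of exact rank and row support, and then invokes a concentration bound for those matrices. We give a short, self-contained proof of the same theorem that needs neither step. A greedy procedure removes rank-one pieces from the noise until the remainder can be handled by norm duality, and a geometric series controls the part removed. The only probabilistic input is the moment generating function of a one-dimensional marginal. No assumption is added, the noise entries may be dependent, and all constants are explicit.

## 1 Introduction

A multivariate model with outlying observations can be described by a linear predictor $XB+C$. Here $X\in\mathbb R^{n\times p}$ is the design, $B\in\mathbb R^{p\times m}$ has low rank, and $C\in\mathbb R^{n\times m}$ has few nonzero rows. RoLL [5] fits this model with a general loss and two possibly nonconvex penalties. Its main guarantee [5, Theorem 4.3] says that, under a regularity condition, every fixed point of the algorithm has prediction error of order

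$$\sigma^2\{(q+m)r^*+(m+\log n)J^*+1\},$$

where $\sigma$ is the noise scale, $q$ the rank of $X$, $r^*$ the true rank, and $J^*$ the number of outliers.

The difficulty is to bound the correlation $\langle\mathcal E,XB+C\rangle$ with the noise $\mathcal E$, uniformly in $(B,C)$. Applying norm duality to the two summands separately fails. The available penalty is bounded, and $XB$ and $C$ can both be large while their sum is small. We show that duality does suffice once a few rows are moved from one summand to the other and a small part of the noise is set aside. Our **contributions** are the following.

(1) We prove [5, Theorem 4.3] at full strength, with explicit constants, using no lemma from [5] or its predecessors.

(2) We replace the entropy bounds for low-rank and row-sparse matrices by one elementary lemma on sub-Gaussian vectors (Lemma A.2).

(3) We also recover the underlying uniform noise bound [5, Lemma A.4], including its exponential tail (Remark A.3).

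**Notations.** For a matrix $M$, the singular values are $s_1(M)\ge s_2(M)\ge\cdots$, padded with zeros. We write $\|M\|_F$, $\|M\|_2$ and $\|M\|_*$ for the Frobenius, spectral and nuclear norms, and $\|M\|_{2,1}$ for the sum of the Euclidean norms of the rows. The rows of $C$ are $c_1,\dots,c_n$, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. Finally, $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$, $\mathbf D_2(M,M')=\|M-M'\|_F^2/2$, and $[n]=\{1,\dots,n\}$.

## 2 Related Work

**Analysis of Fixed Points.** She [9] analyzes fixed points of thresholding algorithms through comparison conditions involving the hard-thresholding penalty. She, Wang and Jin [12] treat general losses, and She and Chen [11] study reduced-rank regression with outliers. The proof in [5], the only earlier proof of the theorem that we know, builds on these works. We keep its opening basic inequality and its idea of treating the outlying rows separately.

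**Suprema over Low-rank Matrices.** The concentration bound used in [5] is quoted from [11]. Bounds of this kind are proved in [10] by Dudley's entropy integral and a covering of the Grassmann manifold. The spectral norm of projected noise needs only nets of spheres [3, Proposition 15], and these are the only nets we use. Another possible route is to pass to Gaussian noise by convex-order comparison [15, 13], after which the Gaussian estimate would remain to be proved.

**Greedy Approximation.** Our procedure is the energy decrement argument behind weak regularity lemmas; see [4] and [14, Corollary 2.5]. We run it with fixed steps, as in the perceptron [8], so that it has countably many possible outputs. Summing exponential moments over a weighted countable set is the method of Barron and Cover [1], which was combined with greedy approximation in [6]. Bellec [2] bounds localized Gaussian widths by a related discretization based on Maurey's sampling argument. These ideas are classical. Our contribution is to combine them into a decomposition of the noise that proves the RoLL bound.

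## 3 The RoLL Estimator

We recall the setting of [5]. The design is fixed and scaled so that $\|X\|_2\le1$, and the loss $l(\cdot)=l(\cdot\,;Y)$ is differentiable. Put $\bar X=[X\ \ I]$ and $\bar B=[B^\top\ C^\top]^\top$, so that $\bar X\bar B=XB+C$. The RoLL objective is $l(\bar X\bar B)+P(\bar B)$, where

$$P(\bar B)=\sum_j P_\Theta(s_j(B);\lambda_B)+\sum_i P_\Theta(\|c_i\|_2;\lambda_C).$$

The penalty $P_\Theta$ is induced by a thresholding rule with critical number $\mathcal L_\Theta$ (Appendix A.1). Examples are the $\ell_1$, SCAD and MCP penalties.

An *F-estimator* is a fixed point of the proximal gradient step with inverse step size $\rho>0$:

$$\hat{\bar B}\in\arg\min_{\bar B}\ \big\langle\nabla l(\bar X\hat{\bar B}),\bar X(\bar B-\hat{\bar B})\big\rangle+\frac\rho2\|\bar B-\hat{\bar B}\|_F^2+P(\bar B).\tag{1}$$

It need not be a local minimizer of the objective.

## 4 Theoretical Analysis

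### 4.1 The Non-asymptotic Bound

Let $\bar B^*$ be the true parameter, let $r^*$ be the rank of $B^*$, and let $J^*$ be the number of nonzero rows of $C^*$. As in [5], the effective noise $\mathcal E=-\nabla l(\bar X\bar B^*)$ is assumed to be centered and sub-Gaussian with scale $\sigma>0$, that is,

$$\mathbb E\exp\big(\langle\mathcal E,V\rangle^2/\sigma^2\big)\le2\quad\text{whenever }\|V\|_F=1.\tag{2}$$

The tuning parameters are

$$\lambda_B=A\sigma\sqrt{q+m},\qquad\lambda_C=A\sigma\sqrt{m+\log n}.$$

The hard-thresholding penalty $P_H(t;\lambda)$ equals $\lambda t-t^2/2$ for $0\le t<\lambda$ and $\lambda^2/2$ for $t\ge\lambda$. Set

$$H(\bar B)=\sum_jP_H(s_j(B);\lambda_B)+\sum_iP_H(\|c_i\|_2;\lambda_C).$$

The symmetrized Bregman function of the loss is given by $2\bar{\boldsymbol\Delta}_l(\eta,\eta')=\langle\nabla l(\eta)-\nabla l(\eta'),\eta-\eta'\rangle$.

**Theorem 4.1** ([5, Theorem 4.3], with explicit constants). *Let $\delta,\vartheta>0$ and $K_1,K_2\ge0$, and let $\hat{\bar B}$ be any F-estimator. Suppose that*

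$$
\begin{aligned}
&\delta\,\mathbf D_2(\bar X\bar B,\bar X\bar B^*)+\vartheta H(\bar B-\bar B^*)+\mathcal L_\Theta\mathbf D_2(\bar B,\bar B^*)+P(\bar B^*)\\
&\qquad\le2\bar{\boldsymbol\Delta}_l(\bar X\bar B,\bar X\bar B^*)+P(\bar B)+K_1^2\lambda_B^2r^*+K_2^2\lambda_C^2J^*
\end{aligned}\tag{3}
$$

*holds for all $\bar B$, or merely almost surely at $\bar B=\hat{\bar B}$. Put $\varepsilon=\min(\delta/2,\vartheta)$. If $A\ge80/\varepsilon$, then*

$$\mathbb E\,\mathbf D_2(\bar X\hat{\bar B},\bar X\bar B^*)\le\frac{2\sigma^2}{\delta}\Big\{A^2K_1^2(q+m)r^*+A^2K_2^2(m+\log n)J^*+\frac{32}{\varepsilon}\Big\}.\tag{4}$$

Condition (3) is the regularity condition of [5]. There $A,\delta,\vartheta$ are treated as constants, so (4) is their bound (14). The proof is in Appendix A.

### 4.2 Comparison with the Original Proof

Both proofs reduce the theorem to a uniform bound on $\langle\mathcal E,XB+C\rangle$. In [5], this bound takes three steps.

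1. Two lemmas on global minimizers of auxiliary nonconvex problems (Lemmas A.8 and A.9 there) replace $H$ by a penalty on rank and support size.
2. An imported concentration inequality (Lemma A.10 there) and a row-sparse analogue handle each rank and support size.
3. A union bound combines all ranks and support sizes.

We instead let $S$ be the set of rows with $\|c_i\|_2\ge\lambda_C$ and move these rows of $XB$ into $C$. This costs no penalty, since $P_H$ is already maximal on those rows. Afterwards the two summands can cancel only through the small rows of $C$, which $H$ controls.

We then split the noise as $\mathcal E=V_S+R_S$. The remainder $R_S$ obeys the dual norm bounds surely, and the scalar inequality $\lambda t\le P_H(t;\lambda)+t^2/2$ turns the resulting norms into $H$. The removed part has squared norm of order at most $\sigma^2(1+|S|\log n)$, so Cauchy–Schwarz handles it. No auxiliary minimizer, chaining argument or decomposition by rank is needed.

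## 5 Conclusion

The fixed-point error bound for RoLL follows from first-order optimality, norm duality and a greedy decomposition of the noise. The decomposition uses nothing about matrices, so it may be useful for other penalties whose dual norms are controlled by finitely many linear functionals. We have not tried to optimize the constants or to weaken condition (3).

## References

[1] Andrew R. Barron and Thomas M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

[2] Pierre C. Bellec. Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *arXiv:1705.10696*, 2017.

[3] Florentina Bunea, Yiyuan She, and Marten H. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *The Annals of Statistics*, 39(2):1282–1309, 2011.

[4] Alan Frieze and Ravi Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2):175–220, 1999.

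[5] Zhaojun Hu, Wenchen Liu, Ting Wei, Biao Mei, and Yifan Sun. RoLL: Robust low-rank learning via Nesterov momentum. In *Advances in Neural Information Processing Systems*, 2026.

[6] Cong Huang, Gerald H. L. Cheang, and Andrew R. Barron. Risk of penalized least squares, greedy selection and $\ell_1$-penalization for flexible function libraries. Manuscript, 2008.

[7] Adrian S. Lewis. The convex analysis of unitarily invariant matrix functions. *Journal of Convex Analysis*, 2:173–183, 1995.

[8] Albert B. J. Novikoff. On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, pages 615–622, 1962.

[9] Yiyuan She. On the finite-sample analysis of $\Theta$-estimators. *Electronic Journal of Statistics*, 10(2):1874–1895, 2016.

[10] Yiyuan She. Selective factor extraction in high dimensions. *Biometrika*, 104(1):97–110, 2017. See Appendix B.4 of arXiv:1403.6212.

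[11] Yiyuan She and Kun Chen. Robust reduced-rank regression. *Biometrika*, 104(3):633–647, 2017.

[12] Yiyuan She, Zhifeng Wang, and Jiuwu Jin. Analysis of generalized Bregman surrogate algorithms for nonsmooth nonconvex statistical learning. *The Annals of Statistics*, 49(6):3434–3459, 2021.

[13] Antoine Song and Michel Talagrand. A very short proof of the subgaussian convex-order comparison theorem. *arXiv:2610.07876*, 2026.

[14] Terence Tao. Structure and randomness in combinatorics. *arXiv:0707.4269*, 2007.

[15] Ramon van Handel. On the subgaussian comparison theorem. *arXiv:2512.18588*, 2025.

[16] Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Technical Details

### A.1 Definitions and Standard Facts

A thresholding rule $\Theta(\cdot\,;\lambda)$ is an odd, nondecreasing, unbounded function with $0\le\Theta(t;\lambda)\le t$ for $t\ge0$. Its generalized inverse and its penalty are

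$$\Theta^{-1}(u;\lambda)=\sup\{t:\Theta(t;\lambda)\le u\},\qquad P_\Theta(t;\lambda)=\int_0^{|t|}\big(\Theta^{-1}(u;\lambda)-u\big)\,du.$$

The critical number satisfies $\frac{d}{du}\Theta^{-1}(u;\lambda)\ge1-\mathcal L_\Theta$ for almost every $u>0$.

We use three standard facts (see [7, 16]) and include their proofs.

**(F1)** *The function $P+\frac{\mathcal L_\Theta}2\|\cdot\|_F^2$ is convex.*

The increment of a nondecreasing function is at least the integral of its derivative. Hence $\Theta^{-1}(u;\lambda)-(1-\mathcal L_\Theta)u$ is nondecreasing and nonnegative. Its integral $P_\Theta(t;\lambda)+\mathcal L_\Theta t^2/2$ is therefore a nonnegative mixture of the functions $(t-u)_+$, $u\ge0$. Both $\sum_i(\|c_i\|_2-u)_+$ and

$$\sum_j(s_j(B)-u)_+=\max_{k\ge0}\{s_1(B)+\dots+s_k(B)-ku\}$$

are convex, the latter because the partial sums are Ky Fan norms.

**(F2)** *For every fixed $V$, we have $\mathbb E\exp\langle\mathcal E,V\rangle\le\exp(\sigma^2\|V\|_F^2)$.*

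By (2), it suffices to show that $\mathbb Ee^{t\xi}\le e^{t^2}$ for $t\ge0$ whenever $\mathbb E\xi=0$ and $\mathbb Ee^{\xi^2}\le2$. For $t\le1$, the inequality $e^x\le x+e^{x^2}$ and Jensen's inequality give the bound $2^{t^2}$. For $t\ge1$, the inequality $t\xi\le t^2/4+\xi^2$ gives the bound $2e^{t^2/4}\le e^{t^2}$.

**(F3)** *A Euclidean space $U$ of dimension $d\ge1$ contains a set $\mathcal N(U)$ of at most $5^d$ unit vectors such that $\|h\|\le2\max_{u\in\mathcal N(U)}h(u)$ for every linear functional $h$ on $U$.*

Take a maximal $1/2$-separated subset of the unit sphere. Comparing volumes bounds its size, and maximality gives $\|h\|\le\max_{\mathcal N(U)}h+\|h\|/2$. We set $\mathcal N(\{0\})=\emptyset$.

### A.2 Proof of Theorem 4.1

*Proof.* Write $D=\hat{\bar B}-\bar B^*$. For $0<t<1$, compare the objective in (1) at $\hat{\bar B}-tD$ and at $\hat{\bar B}$. By (F1),

$$0\le-t\langle\nabla l(\bar X\hat{\bar B}),\bar XD\rangle+t\{P(\bar B^*)-P(\hat{\bar B})\}+\frac{\rho t^2+\mathcal L_\Theta t(1-t)}2\|D\|_F^2.$$

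Divide by $t$, let $t\downarrow0$, and use $\mathcal E=-\nabla l(\bar X\bar B^*)$ to obtain

$$2\bar{\boldsymbol\Delta}_l(\bar X\hat{\bar B},\bar X\bar B^*)+P(\hat{\bar B})\le\langle\mathcal E,\bar XD\rangle+P(\bar B^*)+\frac{\mathcal L_\Theta}2\|D\|_F^2.$$

Substituting this into (3) gives

$$\frac\delta2\|\bar XD\|_F^2+\vartheta H(D)\le\langle\mathcal E,\bar XD\rangle+K_1^2\lambda_B^2r^*+K_2^2\lambda_C^2J^*.\tag{A.1}$$

The noise term is bounded by the following lemma, proved in Appendix A.3.

**Lemma A.1.** *There is a random variable $Z\ge0$ with $\mathbb Ee^Z\le2e$ such that, for all $\varepsilon>0$, all $A\ge80/\varepsilon$ and all $\bar B$,*

$$\langle\mathcal E,\bar X\bar B\rangle\le\varepsilon\Big\{\frac12\|\bar X\bar B\|_F^2+H(\bar B)\Big\}+\frac{16\sigma^2}\varepsilon Z.$$

Apply the lemma to $D$ with $\varepsilon=\min(\delta/2,\vartheta)$. Then (A.1) yields

$$\frac\delta2\,\mathbf D_2(\bar X\hat{\bar B},\bar X\bar B^*)\le K_1^2\lambda_B^2r^*+K_2^2\lambda_C^2J^*+\frac{16\sigma^2}\varepsilon Z.$$

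Since $\mathbb EZ\le\log(2e)<2$ by Jensen's inequality, (4) follows. □

### A.3 Proof of Lemma A.1

*Proof.* We use the following decomposition, proved in Appendix A.4.

**Lemma A.2** (Greedy decomposition). *Let $\mathcal A\subset\mathbb R^{n\times m}$ be a fixed finite set with $\sum_{a\in\mathcal A}e^{-\|a\|_F^2/(8\sigma^2)}\le1/2$. Then there is a random matrix $V$ such that*

$$\langle\mathcal E-V,a\rangle\le\|a\|_F^2\quad\text{for all }a\in\mathcal A,\qquad\text{and}\qquad\mathbb E\,e^{\|V\|_F^2/(16\sigma^2)}\le2.$$

*Splitting the noise.* For $S\subseteq[n]$, let $\Pi_S$ be the diagonal projection that sets the rows in $S$ to zero. Let $U_S$ be the column space of $\Pi_SX$, which has dimension at most $q$. Put $\tau_B=5\sigma\sqrt{q+m}$ and $\tau_C=5\sigma\sqrt{m+\log n}$. Let $\mathcal A_S$ consist of the matrices

$$\tau_B\,uw^\top\quad\text{and}\quad\tau_C\,e_iw^\top,\qquad u\in\mathcal N(U_S),\quad i\in[n],\quad w\in\mathcal N(\mathbb R^m).$$

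For this set, the sum in Lemma A.2 is at most

$$5^{q+m}e^{-25(q+m)/8}+n5^me^{-25(m+\log n)/8}\le10e^{-25/8}<\tfrac12.$$

Let $V_S$ be the matrix given by that lemma, and put $R_S=\mathcal E-V_S$. Applying (F3) in $u$ and in $w$ gives

$$u^\top R_Sw\le4\tau_B,\qquad e_i^\top R_Sw\le2\tau_C\tag{A.2}$$

for all $i$ and all unit vectors $u\in U_S$ and $w\in\mathbb R^m$. Define

$$Z=\max_{S\subseteq[n]}\Big\{\frac{\|V_S\|_F^2}{16\sigma^2}-|S|\log n\Big\}.$$

The term $S=\emptyset$ shows that $Z\ge0$, and $\mathbb Ee^Z\le2\sum_Sn^{-|S|}=2(1+1/n)^n\le2e$. The rest of the proof is deterministic.

*Splitting the predictor.* Fix $\bar B$. Put $M=XB+C$, $S=\{i:\|c_i\|_2\ge\lambda_C\}$ and $\Pi=\Pi_S$. Then $M=N+G$, where

$$N=\Pi XB=\Pi M-\Pi C,\qquad G=(I-\Pi)M+\Pi C.$$

These formulas show that $\|N\|_F^2+\|G\|_F^2\le2\|M\|_F^2+3\|\Pi C\|_F^2$.

Passing from $(B,C)$ to $(N,G)$ increases no term of $H$. Indeed, $P_H$ is nondecreasing, and $s_j(N)\le s_j(B)$ because $\|\Pi X\|_2\le1$. Moreover, $G$ agrees with $C$ outside $S$, while the rows of $C$ in $S$ already attain the maximum of $P_H$. Applying $\lambda t\le P_H(t;\lambda)+t^2/2$ to the singular values of $N$ and the row norms of $G$ therefore gives

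$$\lambda_B\|N\|_*+\lambda_C\|G\|_{2,1}\le H(\bar B)+\|M\|_F^2+\tfrac32\|\Pi C\|_F^2.\tag{A.3}$$

*Combining the two.* Since $A\ge80/\varepsilon$, we have $\tau_B\le\varepsilon\lambda_B/16$ and $\tau_C\le\varepsilon\lambda_C/16$. The columns of $N$ lie in $U_S$. Expand $N$ by its singular value decomposition and $G$ by rows, and use (A.2) and (A.3):

$$\langle R_S,M\rangle\le4\tau_B\|N\|_*+2\tau_C\|G\|_{2,1}\le\frac\varepsilon4\Big\{H(\bar B)+\|M\|_F^2+\frac32\|\Pi C\|_F^2\Big\}.\tag{A.4}$$

Next, the definition of $Z$ and the bound $16\sigma^2\log n\le\tau_C^2\le\varepsilon^2\lambda_C^2/4$ give

$$\langle V_S,M\rangle\le\frac\varepsilon4\|M\|_F^2+\frac{\|V_S\|_F^2}\varepsilon\le\frac\varepsilon4\big\{\|M\|_F^2+|S|\lambda_C^2\big\}+\frac{16\sigma^2}\varepsilon Z.\tag{A.5}$$

Finally, $\min(t,\lambda)^2\le2P_H(t;\lambda)$ implies $\|\Pi C\|_F^2+|S|\lambda_C^2\le2H(\bar B)$. Adding (A.4) and (A.5), we conclude that

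$$\langle\mathcal E,M\rangle\le\frac\varepsilon4\big\{2\|M\|_F^2+4H(\bar B)\big\}+\frac{16\sigma^2}\varepsilon Z.\qquad\square$$

### A.4 Proof of Lemma A.2

*Proof.* Fix an ordering of $\mathcal A$ and start from $V=0$. While some $a\in\mathcal A$ satisfies $\langle\mathcal E-V,a\rangle>\|a\|_F^2$, add the first such $a$ to $V$. This step lowers $\|\mathcal E-V\|_F^2$ by

$$2\langle\mathcal E-V,a\rangle-\|a\|_F^2>\|a\|_F^2.$$

The set $\mathcal A$ is finite and, by hypothesis, does not contain $0$. So the procedure stops at a measurable $V=a_1+\dots+a_k$, which has the first required property. Summing the decrements gives

$$\sum_{j=1}^k\|a_j\|_F^2\le\|\mathcal E\|_F^2-\|\mathcal E-V\|_F^2=2\langle\mathcal E,V\rangle-\|V\|_F^2.$$

After division by $8\sigma^2$, this rearranges to

$$\exp\Big(\frac{\|V\|_F^2}{16\sigma^2}\Big)\le\exp\Big(\frac{\langle\mathcal E,V\rangle}{4\sigma^2}-\frac{\|V\|_F^2}{16\sigma^2}\Big)\prod_{j=1}^ke^{-\|a_j\|_F^2/(8\sigma^2)}.$$

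Bound the right side by its sum over all finite sequences $(a_1,\dots,a_k)$ in $\mathcal A$, including the empty one. For each fixed sequence, the first factor has expectation at most $1$ by (F2). Hence

$$\mathbb E\exp\Big(\frac{\|V\|_F^2}{16\sigma^2}\Big)\le\sum_{k\ge0}\Big(\sum_{a\in\mathcal A}e^{-\|a\|_F^2/(8\sigma^2)}\Big)^k\le2.\qquad\square$$

This completes the proof of Theorem 4.1.

**Remark A.3.** Lemma A.1 also yields [5, Lemma A.4]. Given numbers $a\ge2b>0$, let $A=(12800\,ab)^{1/2}$ and $\kappa=\{a/(2b)\}^{1/2}\ge1$. Apply Lemma A.1 with $\varepsilon=1/a$ and with $\kappa A=80a$ in place of $A$. Since $P_H(t;\kappa\lambda)=\kappa^2P_H(t/\kappa;\lambda)\le\kappa^2P_H(t;\lambda)$, we obtain

$$\sup_{\bar B}\Big\{2\langle\mathcal E,\bar X\bar B\rangle-\frac1a\|\bar X\bar B\|_F^2-\frac1bH(\bar B)\Big\}\le32a\sigma^2Z.$$

By Markov's inequality, the right side is at least $a\sigma^2t$ with probability at most $2e^{1-t/32}$.
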